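# Universal Coding of Incomplete Data from Binary Forests in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossless coding of $n$ independent samples of $p$ binary variables that follow an unknown forest. Values are missing in an arbitrary pattern, which is known to the decoder and does not depend on the values. The Bayes code has total redundancy $O(p\log(pn))$, but it sums over all completions of the data. We construct a polynomial-time code with redundancy $\mathrm{poly}(p,\log n)\cdot\min\{\sqrt n,n/m\}$, where $m$ is the number of complete samples. Under the bipartite planted clique conjecture, no polynomial-time code attains a smaller power of $n$ with a factor polynomial in $p$, even if every pair of variables is jointly observed in a fraction $1/(4p)$ of the samples. The code rests on an unconditional reconstruction theorem: from three-variable marginals known within $h$, the distribution of any $s$ variables of an unknown binary forest can be approximated in polynomial time within $O(s^{11}h)$ in total variation. Consequently, all binary latent tree models can be learned, improperly, in polynomial time from $\mathrm{poly}(s)\,\varepsilon^{-2}$ samples.

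## I. INTRODUCTION

Forests are among the few graphical models that can be both fitted and used efficiently. In this paper, we ask how much of this advantage remains when the data are incomplete.

Consider a data frame with $n$ independent rows and $p$ columns, generated by an unknown forest. In row $t$, only the variables in a set $S_t$ are recorded. We wish to compress the recorded values to nearly their entropy, in time polynomial in $n$ and $p$.

For complete data, the algorithm of Chow and Liu [1] gives a code with total redundancy $O(p\log(pn))$. It also estimates the distribution from nearly the least possible number of samples [3]. Suzuki [2] observed that direct evaluation of the Bayes measure takes time exponential in the number of missing values, and proposed an efficient code built from the jointly observed samples of each pair. That code ignores dependence that passes through a missing variable. Its logarithmic redundancy is measured against a quantity that can exceed the entropy of the recorded values, and against the entropy itself the redundancy can be linear in $n$ (Example 1).

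Approaching the entropy requires learning models with hidden variables, because a column may be missing entirely. Mossel and Roch [4] showed that, with four values per variable, this is as hard as learning noisy parities. For binary variables, Cryan, Goldberg, and Goldberg [5] gave a polynomial-time algorithm. According to [6], their analysis needs at least $s^{89}\varepsilon^{-18}$ samples for $s$ observed variables and total variation error $\varepsilon$. Choo, Dagan, Daskalakis, and Kandiros [6] reduced this to about $s^{14}\varepsilon^{-6}$ for symmetric models, and reached $\varepsilon^{-2}$ for symmetric models whose tree is given. In these works, every row has the same observed set.

We take a different approach and estimate neither the true tree nor its transition probabilities. We prove that any split of the variables whose cross-covariance matrix is nearly of rank one can be used as though it were an edge, even if it contradicts the true tree. The resulting error is linear in the deviation from rank one. For binary variables, we obtain the following.

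1. Any marginal of a forest can be reconstructed from noisy three-variable marginals, with error linear in the noise (Theorem 1). This gives the optimal sample dependence $\varepsilon^{-2}$ for an unknown tree with arbitrary parameters. Unlike in [5], [6], the output need not be a tree model, and our power of $s$ is larger than that in [6].
2. For every missing pattern independent of the values, a polynomial-time code has redundancy $\mathrm{poly}(p,\log n)\min\{\sqrt n,n/m\}$, where $m$ rows are complete (Theorem 2).
3. Under the bipartite planted clique conjecture [7], this power of $n$ is the best possible in polynomial time, among bounds that are polynomial in $p$ (Theorem 3).

Section II defines redundancy and treats coding without a time limit. Section III proves the reconstruction theorem. Section IV constructs the code and states the lower bounds. Section V lists open problems. The appendices contain the remaining proofs.

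## II. Forest Sources and Redundancy

Let $V=\{1,\dots,p\}$ with $p\ge2$. A *forest source* is a distribution $P$ of $(X_i)_{i\in V}$ that is Markov with respect to a forest on $V$. Zero probabilities are allowed. By adding edges between independent components, we may regard the forest as a tree. The variables take values in $\{0,1\}$, except in Proposition 2. We write $P_A$ for the marginal on $A\subseteq V$.

A *missing pattern* is a sequence $S_1,\dots,S_n\subseteq V$ known to the encoder and the decoder. It is fixed in advance; random patterns independent of the values are covered by conditioning. Let $n(i,j)$ be the number of rows with $i,j\in S_t$, and let $m$ be the number of rows with $S_t=V$.

For each pattern, a code assigns prefix-free binary words to all possible recorded values. If $\ell$ is the word length and $H$ is entropy in bits, the *redundancy* is
$$\mathbb E\,\ell-\sum_{t=1}^n H(P_{S_t}).$$
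We do not divide it by $n$. A code is *polynomial-time* if encoding and decoding take time polynomial in $n$ and $p$ on every input. The following benchmark is standard.

**Proposition 1.** For every pattern, some code has redundancy $O(p\log(pn))$ for all forest sources. If no value is missing, the code can be taken to be polynomial-time.

*Proof of Proposition 1:* For a tree $E$ rooted at $1$, let $Q_E$ be the product of the Krichevsky–Trofimov measures [8] for the root and for each child given each value of its parent. Then $Q_E(x)\ge(2\sqrt n)^{-2p}P^n(x)$ for every complete frame $x$ and every source $P$ on $E$. The average of $Q_E$ over all trees is therefore at least $p^{-p}(2\sqrt n)^{-2p}P^n(x)$. Summing over the missing values preserves this inequality. For complete data, transmit the Chow–Liu tree $E$, which maximizes the likelihood, and then use $Q_E$. $\square$

**Example 1.** Let $X_1=X_2=X_3$ be a fair bit, and let each of the three pairs be the observed set in $n/3$ rows. The recorded values have entropy $n$ bits. The code of [2] is compared with
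$$n\sum_i r(i)H(X_i)-n\sum_{\{i,j\}\in E}r(i,j)I(X_i;X_j),$$
where $r(i)$ and $r(i,j)$ are the observation frequencies. A forest $E$ has at most two edges here, so this quantity is at least $4n/3$. That code therefore has redundancy about $n/3$ in our sense.

## III. Forest Learning from Three-Variable Marginals

Throughout, $\|\cdot\|$ denotes the $\ell_1$ norm of a signed measure, or the induced norm of a linear map. A linear map on measures in the variable $x_a$ also acts on measures in more variables, by leaving the others untouched. This does not increase its norm. It commutes with maps acting on other variables, including summation over them. We abbreviate $A\cup\{b\}$ to $A\cup b$, and $P_{\{a,b\}}$ to $P_{ab}$.

Let $c_{ij}=\operatorname{Cov}(X_i,X_j)$. This is the determinant of the $2\times2$ table $P_{ij}$. Conditional expectations given a binary variable are affine, so
$$c_{ij}c_{vv}=c_{iv}c_{vj}\quad\text{if $v$ lies on the path from $i$ to $j$.}\tag{1}$$
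For $j\notin A$, define the signed measure $C_{A,j}(x_A)=\operatorname{Cov}(\mathbf 1\{X_A=x_A\},X_j)$.

**Lemma 1.** For a forest source, disjoint sets $A,B$, and $j\notin A$,
$$\|C_{A,j}\|\le2\sum_{i\in A}|c_{ij}|,\qquad \|P_{A\cup B}-P_A\otimes P_B\|\le4\sum_{i\in A}\sum_{l\in B}|c_{il}|.$$

The proof is in Appendix A.

Suppose that $a\in A$, $b\notin A$, and $c_{ab}\ne0$. The table $P_{ab}$ is invertible. Hence there is a unique linear map $L=L[A,a,b]$, from measures in $x_a$ to measures in $x_A$, with
$$LP_{ab}=P_{A\cup b}.$$
It sends the point mass $\delta_x$ to $P_A+(x-\mathbb EX_a)C_{A,b}/c_{ab}$. By Lemma 1,
$$\|L\|\le K:=1+2\sum_{i\in A}|c_{ib}|/|c_{ab}|.\tag{2}$$
The entries of the inverse of $P_{ab}$ are at most $1/|c_{ab}|$ in absolute value. Thus every linear map $D$ acting on $x_a$ satisfies
$$\|D\|\le\|DP_{ab}\|/|c_{ab}|.\tag{3}$$

The next lemma, proved in Appendix B, is the main step. It does not assume that $A$ and $B$ lie on opposite sides of an edge.

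**Lemma 2.** For a forest source, let $A\ni a$ and $B\ni b$ be disjoint with $c_{ab}\ne0$. Put $e_{ij}=c_{ij}-c_{ib}c_{aj}/c_{ab}$. Then
$$\|P_{A\cup B}-L[A,a,b]\,P_{a\cup B}\|\le4K\sum_{i\in A}\sum_{j\in B}|e_{ij}|.$$

**Example 2.** Consider fair bits on the path $j-a-b-i$, with edge correlations $\theta,1/2,\theta$. The split $A=\{a,i\}$, $B=\{b,j\}$ separates each end from its only neighbor. Nevertheless, the only nonzero residual is $e_{ij}=-3\theta^2/8$. Using this split costs $O(\theta^2)$, whereas deleting the two weak edges costs order $\theta$.

We now describe the reconstruction. Several of its ingredients are known. Triples identify nondegenerate tree models [9]. Thresholding of covariances is used in [5], and merging variables with proportional covariances is a form of recursive grouping [10]. The maps $L$ are observable operators as in [11], [12], or skeleton approximations as in [13]. What is new is an error bound that is linear in the noise and needs neither nondegeneracy nor a correct tree.

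Let $S\subseteq V$ and $s=|S|$. The input is a rational $h>0$ and rational distributions $\hat P_U$ with
$$\|\hat P_U-P_U\|\le h\qquad(U\subseteq S,\ 1\le|U|\le3).\tag{4}$$
Let $\hat c_{ij}=\det\hat P_{ij}$. The partial derivatives of the determinant of a probability table lie in $[-1,1]$, so $|\hat c_{ij}-c_{ij}|\le h$. Put
$$\varepsilon_0=54s^4h,\qquad\gamma=2000s^6h,\qquad\tau=2s^2\gamma.$$

1. Join $i,j\in S$ if $|\hat c_{ij}|\ge\tau$. For a connected component $W=\{i\}$, let $F_W=\hat P_i$. Apply Steps 2 and 3 to each larger component $W$.
2. Make each $a\in W$ a *cluster* with *representative* $a$, and let $\hat L_{\{a\}}$ be the identity.
3. Find clusters $A_1,A_2$ with representatives $a,a'$, and $\kappa\in[-1,1]$, such that
$$|\hat c_{a'l}-\kappa\hat c_{al}|\le2h\quad\text{for all other representatives }l\in W.\tag{5}$$
Merge them into $A=A_1\cup A_2$, with representative $a$.
   - If $A=W$, set $F_W=(\hat L_{A_1}\otimes\hat L_{A_2})\hat P_{aa'}$ and stop.
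   - Otherwise, let the *pivot* $b$ maximize $|\hat c_{ab}|$ over $W\setminus A$. Define $\hat G$, acting on $x_a$, by $\hat G\hat P_{ab}=\hat P_{aa'b}$. Set $\hat L_A=(\hat L_{A_1}\otimes\hat L_{A_2})\hat G$ and repeat Step 3.
4. Let $F=\bigotimes_WF_W$, and number $S$ as $1,\dots,s$. Define $Q(x_j\mid x_{<j})$ to be proportional to the positive part of the marginal $F(x_{\le j})$. Use $1/2$ if both positive parts vanish.

If Step 3 cannot be carried out, we return the uniform distribution. For the analysis, singleton clusters receive pivots by the same rule.

**Lemma 3.** Under (4), Step 3 can always be carried out. Let $A\ne W$ be a cluster with representative $a$ and pivot $b$, and let $B=W\setminus A$. Then, for $i\in A$ and $l\in B$,
$$|c_{ab}|\ge\tau/2,\qquad|c_{ib}|,\,|c_{al}|\le\tfrac54|c_{ab}|,\qquad|e_{il}|\le18sh.$$

*Proof of Lemma 3:* Root the true tree. Let $v$ be a deepest vertex whose subtree contains at least two current representatives. Choose two of them, $a$ and $a'$, with $|c_{av}|\ge|c_{a'v}|$. The path from either one to any other representative contains $v$. By (1), $c_{a'l}=\kappa c_{al}$ for all other representatives $l$, where $\kappa=c_{a'v}/c_{av}$. If $c_{av}=0$, both covariances vanish and we take $\kappa=0$. Thus (5) has a solution.

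Conversely, any solution of (5) satisfies $|c_{a'l}-\kappa c_{al}|\le4h$. Let $r(i)$ be the current representative of the cluster of $i$. Start with $\kappa_i=1$, and at each merge multiply $\kappa_i$ by $\kappa$ for all $i\in A_2$. By induction, after $t$ merges,
$$|c_{ij}-\kappa_i\kappa_jc_{r(i)r(j)}|\le4th$$
whenever $i$ and $j$ lie in different clusters. Apply this to $(i,l)$ and $(a,l)$ while $A$ is a cluster. Since $\kappa_a=1$,
$$|c_{il}-\kappa_ic_{al}|\le8sh\qquad(i\in A,\ l\in B).\tag{6}$$

The choice of $b$ gives $|c_{al}|\le|c_{ab}|+2h$ for $l\in B$. Because $W$ is connected, some $i\in A$ and $l\in B$ have $|c_{il}|\ge\tau-h$. By (6), $|c_{ab}|\ge\tau-11sh\ge\tau/2$. In particular, $\hat P_{ab}$ is invertible. Equation (6) also gives $|c_{ib}|\le|c_{ab}|+8sh$, and the bounds with $5/4$ follow. Finally,
$$e_{il}=(c_{il}-\kappa_ic_{al})-(c_{ib}-\kappa_ic_{ab})\,c_{al}/c_{ab},$$
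so $|e_{il}|\le8sh(1+5/4)$. $\square$

Write $L_A=L[A,a,b]$. Since $|A||B|\le s^2/4$, equation (2) and Lemmas 2 and 3 give
$$\|L_A\|\le3s,\qquad\|L[B,b,a]\|\le3s,\qquad\|P_W-L_AP_{a\cup B}\|\le\varepsilon_0.\tag{7}$$

Multiplying operator norms along the merges would give an exponential error bound. We avoid this by measuring the error of each map on the true distribution.

**Lemma 4.** Under (4), $\|F_W-P_W\|\le2\gamma|W|$ for every component $W$.

*Proof of Lemma 4:* We may assume $|W|\ge2$. For a cluster $A\ne W$, define
$$\operatorname{err}(A)=\|(\hat L_A-L_A)P_{a\cup(W\setminus A)}\|.$$
We prove by induction that $\operatorname{err}(A)\le2\gamma(|A|-1)$. This holds for singletons.

Consider a merge $A=A_1\cup A_2$. Let $B=W\setminus A$ and $M=P_{\{a,a'\}\cup B}$. Let $\hat M=\hat GP_{a\cup B}$ if $A\ne W$, and $\hat M=\hat P_{aa'}$ if $A=W$. We first show that
$$\|\hat M-M\|\le2\varepsilon_0.\tag{8}$$

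This is clear if $A=W$. Otherwise, let $G=L[\{a,a'\},a,b]$. By (2) and Lemma 3, $\|G\|\le6$. The measure
$$(\hat G-G)P_{ab}=\hat G(P_{ab}-\hat P_{ab})+(\hat P_{aa'b}-P_{aa'b})$$
has norm at most $h(7+z)$, where $z=\|\hat G-G\|$. By (3), $z\le2h(7+z)/\tau\le(7+z)/8$. Hence $z\le1$ and $\|(\hat G-G)P_{ab}\|\le8h$. Applying $L[B,b,a]$ to the variable $x_b$ gives
$$\|(\hat G-G)P_{a\cup B}\|\le24sh\le\varepsilon_0.$$
Moreover, $GP_{a\cup B}-M$ is a marginal of $L_AP_{a\cup B}-P_W$. Thus (7) yields (8).

For $k=1,2$, put $L_k=L_{A_k}$ and $\Delta_k=\hat L_{A_k}-L_k$. By (3) and the induction hypothesis,
$$\|\Delta_k\|\le2\operatorname{err}(A_k)/\tau\le1,$$
so $\|\hat L_{A_k}\|\le4s$. Taking a marginal of (7) for $A_2$ shows that $L_2M$ is within $\varepsilon_0$ of $P_{a\cup(W\setminus A_1)}$. The symmetric statement holds for $L_1M$. Therefore,
$$\begin{aligned}
\|(\hat L_{A_1}\otimes\hat L_{A_2})(\hat M-M)\|&\le32s^2\varepsilon_0,\\
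\|(L_1\otimes L_2)M-P_W\|&\le(3s+1)\varepsilon_0,\\
\|(\Delta_1\otimes L_2)M\|&\le\operatorname{err}(A_1)+\varepsilon_0,\\
\|(L_1\otimes\Delta_2)M\|&\le\operatorname{err}(A_2)+\varepsilon_0,\\
\|(\Delta_1\otimes\Delta_2)M\|&\le2\operatorname{err}(A_1)\operatorname{err}(A_2)/\tau\le\gamma.
\end{aligned}$$
The last line uses that $M$ is a marginal of $P_{a'\cup(W\setminus A_2)}$, and that $\operatorname{err}(A_1)\operatorname{err}(A_2)\le\gamma^2s^2$.

We add these bounds and use $(32s^2+3s+4)\varepsilon_0\le35s^2\varepsilon_0\le\gamma$:
$$\|(\hat L_{A_1}\otimes\hat L_{A_2})\hat M-P_W\|+\varepsilon_0\le\operatorname{err}(A_1)+\operatorname{err}(A_2)+2\gamma\le2\gamma(|A|-1).$$
If $A\ne W$, the left side is at least $\operatorname{err}(A)$ by (7), which completes the induction. If $A=W$, the inequality proves the lemma. $\square$

We have now prepared the first main result.

**Theorem 1.** Let $P$ be any binary forest source, and suppose that (4) holds. Then the distribution $Q$ of Step 4 satisfies
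$$\|P_S-Q\|\le\sum_{j=1}^s\mathbb E_P\|P(\cdot\mid X_{<j})-Q(\cdot\mid X_{<j})\|\le4\cdot10^4\,s^{11}h.\tag{9}$$
Whether or not (4) holds, each conditional probability of $Q$ is computable in time polynomial in the input length.

*Proof of Theorem 1:* The first inequality follows by replacing the conditional distributions one at a time. The middle expression is at most $2s$, so we may assume $2\gamma s\le1$. Lemmas 4 and 1 give, respectively,
$$\Big\|F-\bigotimes_WP_W\Big\|\le\exp(2\gamma s)-1\le4\gamma s,\qquad\Big\|P_S-\bigotimes_WP_W\Big\|\le2s^2(\tau+h).$$
Thus $\|F-P_S\|\le2\cdot10^4s^{10}h$.

For a prefix $x$ of length $j-1$, let $u=(P(x0),P(x1))$, and let $w$ be the positive part of $(F(x0),F(x1))$. Then
$$P(x)\,\|P(\cdot\mid x)-Q(\cdot\mid x)\|\le\|u-w\|+\big|\|u\|-\|w\|\big|\le2\|u-w\|.$$
Summing over $x$ bounds the $j$th term of (9) by $2\|F-P_S\|$.

For each ordered pair, testing (5) amounts to intersecting intervals. A marginal of $F$ is computed by passing a two-dimensional vector up through the merges. This takes $O(s)$ operations on rationals of polynomial length. $\square$

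Hoeffding's inequality and a union bound over events show that the empirical distribution of $k$ samples of at most three bits satisfies
$$\Pr\{\|\hat P_U-P_U\|>h\}\le2^8\exp(-kh^2/2).\tag{10}$$
Theorem 1 therefore has the following consequence.

**Corollary 1.** The distribution of any $s$ variables of an unknown binary forest can be learned improperly in polynomial time, within $\varepsilon$ in total variation and with probability $1-\zeta$, from $O(s^{22}\varepsilon^{-2}\log(2s/\zeta))$ samples of those variables.

The power of $\varepsilon$ is optimal already for a single bit.

## IV. Universal Coding in Polynomial Time

Every row may have a new observed set, so earlier rows need not contain any sample of $P_{S_t}$. However, there are at most $p^3$ nonempty sets of size at most three. A row that contains a rarely observed triple also supplies a new sample of that triple. We therefore run the reconstruction afresh for each row.

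**Theorem 2.** There are an absolute constant $C$ and a polynomial-time code whose redundancy, for every binary forest source and every missing pattern, is at most
$$C\,p^{13}\min\{\sqrt n,\ n/m\}\,\log^C(pn).$$
Here $n/m=\infty$ if $m=0$.

*Proof of Theorem 2:* Suppose first that $m\le\sqrt n$. We skip empty rows. Before coding row $t$, consider each nonempty $U\subseteq S_t$ with $|U|\le3$. Let $n_t(U)$ be the number of earlier rows that observe all of $U$. Let $\hat P_U$ be their empirical distribution, or the uniform distribution if there are none. Put
$$\nu_t=\max\{1,\min_Un_t(U)\},\qquad\lambda_t=2\ln(2^8p^3t^2).$$
Choose a power of two $h_t$ between $\sqrt{\lambda_t/\nu_t}$ and four times this value. By (10), condition (4) with $h=h_t$ fails with probability at most $t^{-2}$.

Let $Q$ be the output of the reconstruction on $S_t$. We code the row using
$$Q_t(x_j\mid x_{<j})=(1-1/t)\,Q(x_j\mid x_{<j})+1/(2t).$$
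For distributions $u,w$ on $\{0,1\}$ with $w\ge1/(2t)$, the divergence in nats satisfies
$$D(u\|w)\le\sum_{x:\,u_x>w_x}\Big\{(u_x-w_x)\ln\frac{u_x}{w_x}+w_x\ln\frac{u_x}{w_x}\Big\}\le\frac{1+\ln(2t)}2\|u-w\|.$$
The chain rule and Theorem 1 now give
$$\mathbb E\,D(P_{S_t}\|Q_t)\le\frac{1+\ln(2t)}2\Big(4\cdot10^4p^{11}h_t+\frac pt+\frac{2p}{t^2}\Big).\tag{11}$$

Assign each row to a set $U$ that attains the minimum in $\nu_t$. If $k_U$ rows are assigned to $U$, their counts $n_t(U)$ are distinct nonnegative integers. Hence
$$\sum_t\nu_t^{-1/2}\le3\sum_U\sqrt{k_U}\le3\sqrt{p^3n}.$$
The sum of (11) over $t$ is therefore $O(p^{25/2}\sqrt n\log^{3/2}(pn))$. Arithmetic coding adds at most two bits and runs in polynomial time.

Suppose next that $m>\sqrt n$. First transmit the complete rows, using Proposition 1. From them, both sides compute the Chow–Liu tree and the distribution $Q'$ on it given by add-one estimates.

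We use Theorems 1.2 and 1.4 of [3]. For a binary tree source, they give $D(P\|Q')\le\varepsilon$ with probability $1-\zeta$ once $m\ge(p/\varepsilon)\operatorname{polylog}(p/(\varepsilon\zeta))$. Also, $D(P\|Q')\le p\ln(m+2)$ always holds. Take $\zeta=1/n$, and use the latter bound on the failure event and when $m\le p\operatorname{polylog}(pn)$. This gives
$$\mathbb E\,D(P\|Q')\le(p^2/m)\operatorname{polylog}(pn).$$
Code each remaining row with $Q'_{S_t}$, whose conditional probabilities are computed by the sum-product algorithm. These rows are independent of $Q'$, and $D(P_{S_t}\|Q'_{S_t})\le D(P\|Q')$. The claim follows. $\square$

The first of these two codes is sequential: it needs neither $n$ nor the future observed sets.

We next show that the gap between Proposition 1 and Theorem 2 is unavoidable under the following conjecture of Brennan and Bresler [7, Conjecture 2.3].

**Conjecture (bipartite planted clique).** Let $N$ and $d$ be polynomially related, with $k_1=o(\sqrt N)$ and $k_2=o(\sqrt d)$. Consider a uniformly random binary $N\times d$ matrix, and such a matrix with a uniformly chosen $k_1\times k_2$ submatrix set to one. No randomized polynomial-time test distinguishes the two with both error probabilities tending to zero.

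**Theorem 3.** Assume the conjecture. Fix $0\le\beta<1$, and let $\rho=\min\{1/2,1-\beta\}$. For any constants $\mu>0$ and $0<\eta<\rho$, no polynomial-time code has redundancy $O(p^\mu n^{\rho-\eta})$ uniformly over all $n$ and $p$, all binary forest sources, and all patterns with
$$m\ge n^\beta\qquad\text{and}\qquad n(i,j)\ge n/(4p)\ \text{ for all } i\ne j.$$

The proof is in Appendix C. It lets $p$ grow as a small power of $n$, and says nothing about fixed $p$.

Some restriction on the alphabet is needed in Theorem 2. The decisional noisy parity assumption states that the following holds for some $0<\alpha<1/2$. For a uniformly random $J\subseteq\{1,\dots,d\}$, consider samples $(x,\bigoplus_{j\in J}x_j\oplus\xi)$, with $x$ uniform on $\{0,1\}^d$ and $\xi\sim\mathrm{Bernoulli}(\alpha)$. Polynomially many such samples cannot be distinguished from uniform bits in polynomial time. The next statement is the coding form of the construction in [4], and is also proved in Appendix C.

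**Proposition 2.** Under this assumption, if the variables take four or more values, no polynomial-time code has redundancy $O(p^\mu n^{1-\eta})$ for all forest sources and patterns, for any constants $\mu,\eta>0$.

## V. Concluding Remarks

For binary forests and missing patterns independent of the values, logarithmic redundancy is always attainable without a time limit. In polynomial time, the situation is different. Up to factors polynomial in $p$ and $\log n$, we have shown the following.

1. Redundancy $\sqrt n$ is attainable for every pattern, and $n/m$ is attainable with $m$ complete rows.
2. Under the bipartite planted clique conjecture, the smaller of these powers of $n$ is optimal in the worst case. Frequent observation of every pair does not lower it, and neither do $\sqrt n$ complete rows.

We have not optimized the power of $p$, and the present bound is far too large for practical use. We do not know whether $Q$ in Theorem 1 can be replaced by the marginal of a binary forest at the same rate. Ternary variables, and patterns that depend on the values within a row, also remain to be treated.

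## Appendix A: Proof of Lemma 1

Call a tree source *positive* if every configuration has positive probability and every edge has nonnegative covariance. By continuity, and by exchanging the two values of variables outward from a root, we may assume that $P$ is positive.

Each edge factor then has nonnegative determinant, so $P$ is log-supermodular. We use three standard properties of such distributions [14]:

- Their marginal and conditional distributions are log-supermodular.
- Nondecreasing functions have nonnegative covariance.
- The function $\mathbb E[X_i\mid X_U]$ is nondecreasing in $X_U$.

The measure $C_{A,j}$ has total mass zero. Hence $\|C_{A,j}\|=2\operatorname{Cov}(f(X_A),X_j)$ for some $f$ with values in $\{0,1\}$. Following an idea of Newman [15], observe that $\sum_{i\in A}x_i-f(x_A)$ is nondecreasing. Its covariance with $X_j$ is nonnegative, which proves the first inequality. Since $\|P_{A\cup j}-P_A\otimes P_j\|=2\|C_{A,j}\|$, it also proves the second for $|B|=1$.

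In general, write $B=\{j_1,\dots,j_k\}$ and $U_t=\{j_1,\dots,j_t\}$. The distributions
$$P(x_A,x_{U_t})\,P(x_{B\setminus U_t}\mid x_{U_t}),\qquad t=0,\dots,k,$$
lead from $P_A\otimes P_B$ to $P_{A\cup B}$. Apply the case $|B|=1$ conditionally on $X_{U_{t-1}}$. It bounds the norm of the $t$th difference by
$$4\sum_{i\in A}\mathbb E\operatorname{Cov}(X_i,X_{j_t}\mid X_{U_{t-1}}).$$
Each expectation is at most $c_{ij_t}$ by the law of total covariance, because the two conditional means are nondecreasing. Summing over $t$ completes the proof. $\square$

## Appendix B: Proof of Lemma 2

Replace each variable in $A\cup B$ by an exact copy attached to it as a new leaf. Both sides of the inequality are continuous where $c_{ab}\ne0$, and are unchanged by exchanging the values of a variable. We may therefore assume that $P$ is positive and that $A\cup B$ consists of leaves.

Given $X_v$, the other variables form a forest source with nonnegative covariances. Their average is
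$$\mathbb E\operatorname{Cov}(X_i,X_j\mid X_v)=c_{ij}-c_{iv}c_{vj}/c_{vv}.\tag{12}$$
Thus Lemma 1 can be applied conditionally on $X_v$ and averaged, with (12) in place of $|c_{ij}|$.

Let $a,v_1,\dots,v_k,b$ be the path from $a$ to $b$. By (1), all covariances between its vertices are nonzero. Let $A_t\subseteq A\setminus a$ and $B_t\subseteq B\setminus b$ consist of the leaves that branch off this path at $v_t$.

*Step 1: variables that branch off at the same vertex.* Given the variables on the path, the blocks $A_t\cup B_t$ are independent. Replace the conditional law of each block by the product of its marginals on $A_t$ and $B_t$.

For $i\in A_t$, $j\in B_t$, and $v=v_t$, equation (1) shows that (12) equals $e_{ij}$. By Lemma 1, the replacement changes $P_{A\cup B}$ by at most
$$4\sum_t\sum_{i\in A_t}\sum_{j\in B_t}|e_{ij}|.\tag{13}$$

The new law again comes from a positive tree source, with two copies of the branches at each $v_t$. Its marginals on $A\cup b$ and $a\cup B$ are unchanged. So are $K$, the measure $L[A,a,b]P_{a\cup B}$, and $e_{ij}$ for $i\in A_t$ and $j\in B_u$ with $t\ne u$. From now on, $P$ denotes the new law.

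*Step 2: telescoping along the path.* Let $A^t=a\cup A_1\cup\dots\cup A_t$, and put
$$L_t=L[A^t,a,b],\qquad G_t=L[a\cup A_t,a,b].$$
Fix $t\ge1$, write $v=v_t$, and let $P_{U|x}$ be the law of $X_U$ given $X_v=x$.

If $v$ separates a set $A'\ni a$ from $b$, then
$$L[A',a,b]\,P_{a|x}=P_{A'|x}\qquad(x=0,1).\tag{14}$$
Indeed, by the definition of $L$, the sum over $x$ of the differences, weighted by $P(X_v=x,X_b=y)$, vanishes for both $y$. The table of these weights is invertible.

By (14), both $L_t$ and $L_{t-1}G_t$ send $P_{a|x}$ to $P_{A^{t-1}|x}\otimes P_{A_t|x}$. The two measures $P_{a|x}$ form a basis, so $L_t=L_{t-1}G_t$.

Let $R_t=(A\setminus A^t)\cup B$. The measures $L_tP_{a\cup R_t}$ lead from $P_{A\cup B}$ at $t=0$ to $L[A,a,b]P_{a\cup B}$ at $t=k$. The difference between consecutive terms is $L_{t-1}\Gamma_t$, where
$$\Gamma_t=P_{a\cup A_t\cup R_t}-G_tP_{a\cup R_t}.$$
By (2), $\|L_{t-1}\|\le K$.

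*Step 3: the size of $\Gamma_t$.* Let $U=B_1\cup\dots\cup B_{t-1}$. Given $X_v$, the three blocks $a\cup U$, $A_t$, and $R_t\setminus U$ are independent. Hence
$$\|\Gamma_t\|\le\sum_xP(X_v=x)\,\big\|P_{a\cup U|x}\otimes P_{A_t|x}-G_tP_{a\cup U|x}\big\|.\tag{15}$$
Let $C_x$ be the measure $C_{U,a}$ computed given $X_v=x$. Then
$$P_{a\cup U|x}=P_{a|x}\otimes P_{U|x}+(\delta_1-\delta_0)\otimes C_x.$$
By (14), the first term contributes nothing to (15). For the second, use
$$\delta_1-\delta_0=\frac{c_{vv}}{c_{av}}(P_{a|1}-P_{a|0}),\qquad P_{A_t|1}-P_{A_t|0}=\frac{C_{A_t,v}}{c_{vv}}.$$
Together with (14), these give
$$(\delta_1-\delta_0)\otimes P_{A_t|x}-G_t(\delta_1-\delta_0)=-P_{a|1-x}\otimes\frac{C_{A_t,v}}{c_{av}}.$$
We apply Lemma 1 to $C_{A_t,v}$, and conditionally to $C_x$:
$$\|\Gamma_t\|\le4\sum_{i\in A_t}\sum_{j\in U}\frac{c_{iv}}{c_{av}}\Big(c_{aj}-\frac{c_{av}c_{vj}}{c_{vv}}\Big).$$
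By (1), $c_{iv}/c_{av}=c_{ib}/c_{ab}$ and $c_{iv}c_{vj}/c_{vv}=c_{ij}$. Each summand therefore equals $-e_{ij}$.

Multiply by $K$, sum over $t$, and add (13). No pair $(i,j)$ is counted twice, and $K\ge1$. This proves the lemma. $\square$

## Appendix C: Proofs of Theorem 3 and Proposition 2

We use the standard conversion of a code into a test. Let $\Pi_0$ and $\Pi_1$ be laws of the recorded values under one pattern. Suppose that the code has redundancy at most $R$ under $\Pi_1$. Suppose also that an integer $g$ satisfies
$$g\to\infty,\qquad R=o(g),\qquad\Pi_1\{\log_2(\Pi_1/\Pi_0)\ge2g\}\to1.\tag{16}$$
Reject $\Pi_0$ on observing $x$ if $2^{-\ell(x)}\ge2^g\Pi_0(x)$.

By Kraft's inequality, rejection has probability at most $2^{-g}$ under $\Pi_0$. Under $\Pi_1$, the variable $\ell+\log_2\Pi_1$ has mean at most $R$. It is below $-u$ with probability at most $2^{-u}$, so its positive part has mean at most $R+2$. Thus it exceeds $g$ with probability $o(1)$. By (16), both error probabilities of the test tend to zero. The test does not use $\Pi_1$.

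*Proof of Theorem 3:* Reading the rows of a planted matrix as samples is an idea of [16], [17]. We must in addition supply the complete rows and the observations of every pair.

Suppose that the code exists. Given $N$, set
$$d=\lceil N^{\eta/(4\mu+4)}\rceil,\qquad k_1=\lceil N^{\rho-\eta/4}\rceil,\qquad k_2=\lceil d^{1/3}\rceil,$$
$$\sigma=k_1/N,\quad n=\lfloor N/\ln N\rfloor,\quad m=\lceil n^\beta\rceil,\quad p=d+2,\quad g=\lfloor n\sigma\rfloor.$$
These parameters satisfy the conditions of the conjecture. Moreover,
$$m\sigma\to0,\qquad n\sigma^2\to0,\qquad g\to\infty,\qquad p^\mu n^{\rho-\eta}=o(g).$$

*The sources.* For $J\subseteq\{1,\dots,d\}$, define a tree source $P^J$ as follows. The variable $Z$ is a fair bit, and $Y$ is a copy of $Z$ flipped with probability $\sigma$. Each $X_j$ is a copy of $Y$ if $j\in J$, and of $Z$ otherwise, flipped independently with probability $1/3$.

*The pattern.* There are $m$ complete rows. For each variable other than $Y$, there are $\lceil n/(4p)\rceil$ rows that record only that variable and $Y$. The remaining rows, called main rows, record everything except $Y$. For large $N$, there are at least $n/2$ main rows, and the pattern satisfies the conditions of the theorem. Let $\Pi^J$ be the law of the recorded values under $P^J$.

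*The reduction.* Given an $N\times d$ matrix, generate all rows that contain $Y$ from $P^\emptyset$. Obtain the main rows from the first rows of the matrix as follows. Keep each one with probability $2/3$, replacing it by zero otherwise. Then draw a fair bit $Z$ for the row, and add it modulo two to every entry.

A uniform matrix gives the law $\Pi^\emptyset$. Suppose instead that the matrix is planted, with column set $J$. We claim that the resulting law is within $o(1)$ of $\Pi^J$ in total variation.

- The indicators of planted rows among at most $n$ rows are within $O(n/N)$ of independent $\mathrm{Bernoulli}(\sigma)$ variables, by the bound for sampling without replacement in [18]. With independent indicators, the main rows have exactly the law given by $P^J$.
- On a complete row, $P^J$ and $P^\emptyset$ agree on the event $Y=Z$. The complete rows therefore contribute at most $m\sigma$.
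- The pair $(Y,Z)$ has the same law under both sources. For a pair $(Y,X_j)$, the flip probability is $1/3$ or $1/3+\sigma/3$. The total divergence of the two-variable rows is thus $O(n\sigma^2)$, and Pinsker's inequality applies.

*The likelihood ratio.* It remains to verify the last condition of (16) for $\Pi_0=\Pi^\emptyset$ and $\Pi_1=\Pi^J$, where $|J|=k_2$. The rows that contain $Y$ together contribute at least $-g$ to $\log_2(\Pi_1/\Pi_0)$, except with probability $2^{-g}$.

For a main row, let $k$ be the number of $j\in J$ with $X_j\ne Z$. Its likelihood ratio is
$$1-\sigma+\sigma2^{2k-k_2}.$$
Every main row thus contributes at least $-2\sigma$. For large $N$, each one independently has $k\ge0.6k_2$ with probability at least $\sigma/2$. In that case it contributes at least $k_2/5-\log_2N$. With probability tending to one, at least $n\sigma/8$ rows do so. The total is then at least
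$$\frac{n\sigma}8\Big(\frac{k_2}5-\log_2N\Big)-2n\sigma-g\ge2g.$$

The probability $\Pi^\emptyset(x)$ is computable in polynomial time. The reduction followed by the test therefore contradicts the conjecture. $\square$

*Proof of Proposition 2:* The four-valued variables $(x_j,\bigoplus_{i\in J,\,i\le j}x_i)$, $j=1,\dots,d$, form a Markov chain. Attach each $x_j$ to the $j$th of them as a leaf, and attach the noisy parity to the last. This is a tree source with $p=2d+1$. Let the chain be missing in every row.

Let $\Pi_0$ be uniform on the recorded bits, and let $\Pi_1$ be their law under this source. With $H_2$ the binary entropy function, $n^{-1}\log_2(\Pi_1/\Pi_0)\to1-H_2(\alpha)$ in probability under $\Pi_1$. Take $n=\lceil p^{(\mu+1)/\eta}\rceil$ and $g=\lfloor n(1-H_2(\alpha))/3\rfloor$. The assumed redundancy is $O(n/p)=o(g)$. Hence (16) holds, and the test contradicts the assumption. $\square$
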